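# Beating the Oracle in Discrete Choice Models: Optimal Rates When Instruments Fail for Some Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NAME estimator of Doudchenko and Drynkin (2020) recovers demand parameters one consumer type at a time and is benchmarked against an oracle that knows the choice probabilities. We show how far this benchmark can be improved when the rank condition fails, in a generic way, for some types. Suppose there are $M$ markets, $l$ moments and $k$ parameters, and unobserved quality is $\beta$-Hölder in demographics. In a nested logit example, no type-by-type estimator is root-$M$ consistent in $L^q$ unless $(l-k+1)/q>1$. For estimators that compare types, the exact condition is $\beta+(l-k+1)/q>1$. We find the minimax rate in this example for every $\beta$ and $q$, including the logarithmic factors. The upper bound holds for general smooth nonlinear moments, provided the coefficient function is identified, it and the population Jacobian have more than one derivative, and the predicted shares are sufficiently accurate.

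## 1 Introduction

Individual level data allow both tastes and unobserved product quality to vary with demographics $z\in\mathbb R^p$. Doudchenko and Drynkin (2020) estimate such models by predicting the market shares of a given type $z$ and then solving the usual moment conditions for that type. They call the method NAME. Their main results state that it behaves like the same procedure run on the true shares, the oracle, and that its limit is a Gaussian process in $z$. These results require the Jacobian of the moments to have full rank at each type considered.

With a continuum of types this is a strong requirement. Suppose that some consumers like sugar in their soda and others dislike it. Then some type is indifferent, and the sugar content of rival products is an irrelevant instrument for that type. A small change in tastes moves the indifferent type without removing it. Near that type the oracle is very imprecise.

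The indifferent type is also useful. To see why, consider the stylized equation
$$Y_m(z)=\lambda(z)\,z\,x_m+\xi_m(z),\qquad x_m=\pm1,$$
where the instrument $x_m$ is irrelevant at $z=0$. The type-by-type estimate of $\lambda(z)$ has error $\overline{x\xi(z)}/z$, which is of order $M^{-1/2}|z|^{-1}$. But $Y_m(0)$ reveals $\xi_m(0)$. Subtracting it leaves the error $\overline{x(\xi(z)-\xi(0))}/z$. This is of order $M^{-1/2}|z|^{\beta-1}$ if $\xi_m$ is $\beta$-Hölder with $\beta\le1$. The type for which the instrument fails serves as a control group for its neighbors.

We extend this idea to nonlinear systems of moments in which neither the location nor the direction of the failure is known. Let $c=l-k+1$. Generically, rank failure is possible only when $c\le p$. In that case we obtain three results.

1. Under the assumptions of Section 3, and with accurate predicted shares, our estimator is root-$M$ consistent in $L^q$ whenever $\beta+c/q>1$. For $\beta>1$ the convergence is uniform over interior types, including those for which the instruments are irrelevant.
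2. For every $c\le p$ there is a nested logit model in which none of our rates can be improved. This holds even if the shares are observed and unobserved quality has a known distribution independent of the instruments.
3. In the same model every type-by-type estimator, including the oracle, needs $c/q>1$ for the root-$M$ rate.

For example, take exact identification ($c=1$) and $L^2$ loss. The oracle converges no faster than $M^{-1/4}$, while $M^{-1/2}$ is attainable exactly when $\beta>1/2$.

## 2 Related Literature

The moment conditions come from Berry (1994) and Berry, Levinsohn, and Pakes (1995). Freyberger (2015) gives many-market asymptotics under a rank condition. Berry and Haile (2024) and Grigorian (2026) exploit within-market variation in demographics when demand shocks are common to the consumers in a market. Here, as in Doudchenko and Drynkin (2020), the shock is a random function of demographics.

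Singular Jacobians in finite-dimensional models are studied by Sargan (1983), Andrews and Cheng (2012), and Han and McCloskey (2019). Lee and Liao (2018) restore the usual rate by turning a known form of singularity into additional moments. That cannot be done type by type in our example, as Theorem 3 shows. The threshold $q<l-k+1$ parallels Kinal's (1980) condition for the existence of moments of two-stage least squares.

Our problem is also an inverse problem for a multiplication operator. Mathé, Nair, and Hofmann (2019) study scalar multipliers under bounded or white noise. Manrique, Crambes, and Hilgert (2018) study ridge estimation in the functional concurrent model. Those methods damp the division at each point, whereas our gain comes from the smoothness of the noise across points.

Two ingredients have precedents. Groups with no first stage are used to assess the exclusion restriction by van Kippersluis and Rietveld (2018). A ratio of derivatives replaces a ratio of vanishing differences in regression kink designs (Card, Lee, Pei, and Weber, 2015). Our lower bounds use standard testing arguments (Tsybakov, 2009). To our knowledge, the rates below and the tradeoff between $\beta$ and the number of instruments are new.

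## 3 Model

Types lie in $\mathcal Z=[-2,2]^p$. We measure errors on $\mathcal Z_0=[-1,1]^p$ to avoid boundary effects. We write $\|\cdot\|_q$ for the norm of $L^q(\mathcal Z_0)$, $1\le q\le\infty$, and $\|\cdot\|_{\sup}$ for the supremum over a function's whole domain. The Hölder norm $C^\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Thus $\beta=1$ means Lipschitz.

Markets $m=1,\dots,M$ are i.i.d. Each has characteristics $X_m$, instruments $W_m$, and a share function $s_m:\mathcal Z\to\mathcal S$, where $\mathcal S$ is a compact convex set of interior shares. The parameters of each type lie in a compact box $\Theta\subset\mathbb R^k$.

Let $H(\vartheta,s,X,W)\in\mathbb R^l$, $l\ge k$, be the moment function after the shares have been inverted for $\xi$. We assume that $H$ is twice continuously differentiable in $(\vartheta,s)$, and that it and these derivatives are uniformly bounded. Put
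$$g(\vartheta,z)=E\,H(\vartheta,s_m(z),X_m,W_m),\qquad G=\partial_\vartheta g.$$
For a function $\tau:\mathcal Z\to\Theta$, write $g_\tau(z)=g(\tau(z),z)$. The true coefficient function $\theta$ satisfies $g_\theta=0$. Its Jacobian is $R(z)=G(\theta(z),z)$, with smallest singular value $\sigma(z)$. We replace the rank condition $\sigma>0$ by a weaker one.

**Definition 1.** *A continuously differentiable matrix function $R$ is $\kappa$-transversal if, for all $z\in\mathcal Z$ and all unit vectors $u\in\mathbb R^l$ and $v\in\mathbb R^k$,*
$$|R(z)^Tu|+|R(z)v|+|\nabla_z(u^TR(z)v)|\ge\kappa .$$
*It is transversal if this holds for some $\kappa>0$.*

For scalar $R$ this says that the first stage crosses zero with nonzero slope.

**Lemma 1.** *Transversality is preserved by small changes in $R$ and its first derivatives. If $R$ is infinitely differentiable near $\mathcal Z$, then $R+A$ is transversal for almost every constant matrix $A$.*

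*Proof.* The first claim is immediate. The function $u^T(R(z)+A)v$ has nonzero derivative in $A$. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $A$ it has zero as a regular value when viewed as a function of $z$ and the unit vectors $u,v$. The three terms in Definition 1 then never vanish together, and compactness gives $\kappa>0$. ∎

Fix $\alpha>1$, $\beta>0$, $L<\infty$, $\kappa\in(0,1]$, and a nondecreasing function $\omega$ with $\omega(0+)=0$. Let $\bar\alpha=\min(\alpha,2)$, $\bar\beta=\min(\beta,1)$, and
$$\mathcal T=\{\tau:\mathcal Z\to\Theta:\ \|\tau\|_{C^\alpha}\le L\}.$$
The class $\mathcal P$ consists of the distributions satisfying the following conditions.

- **(A1)** $\theta\in\mathcal T$, $g_\theta=0$, and $\|\tau-\theta\|_{\sup}\le\omega(\|g_\tau\|_{\sup})$ for all $\tau\in\mathcal T$.
- **(A2)** $\|s_m\|_{C^\beta}\le L$ almost surely, and $\|G\|_{C^{\bar\alpha}(\Theta\times\mathcal Z)}\le L$.
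- **(A3)** $R$ is $\kappa$-transversal.

Condition (A1) requires the function $\theta$ to be identified as a whole. It allows the moments of a single type to have many solutions. Condition (A2) allows individual markets to be rough while the population Jacobian is smooth.

### 3.1 Example: nested logit

Two products share a nest with parameter $\lambda(z)\in(0,1)$. Their mean utilities are $\gamma(z)+x_j^Ta(z)+\xi_j(z)$. The characteristics $x_1,x_2$ are independent and uniform on $\{-1,1\}^c$. The shock $\xi$ has mean zero and is independent of $x=(x_1,x_2)$.

Let $Y=\log((s_1+s_2)/s_0)$ and $\ell_j=\log(s_j/(s_1+s_2))$. Berry's (1994) inversion is
$$\xi_j=Y+\lambda\ell_j-\gamma-x_j^Ta .$$
We use a constant, own characteristics, and rival characteristics as instruments, so $H=\frac12\sum_j(1,x_j^T,x_{3-j}^T)^T\xi_j$. Here $\theta=(\gamma,a,\lambda)$, $k=c+2$, and $l=2c+1$. Hence $l-k+1=c$.

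**Lemma 2.** *In this model $\sigma(z)=0$ if and only if $a(z)=0$. If $\theta$ and $R$ are continuously differentiable and $Da$ has rank $c$ at every zero of $a$, then $R$ is transversal.*

*Proof.* Put $b=a/\lambda$. Then $\ell_1-\ell_2=(x_1-x_2)^Tb+(\xi_1-\xi_2)/\lambda$, and $\ell_1+\ell_2$ is a function of this difference. Since $E[x_1+x_2\mid x_1-x_2,\xi]=0$,
$$R=\begin{pmatrix}-1&0&E(\ell_1+\ell_2)/2\\0&-I_c&b/2\\0&0&-b/2\end{pmatrix}.\tag{1}$$
This gives the first claim. If $R(z)v=0$ with $v\ne0$, then $b(z)=0$ and the last coordinate $v_\lambda$ is nonzero. If $R(z)^Tu=0$, only the last block $u_3$ of $u$ can be nonzero. For such unit vectors, $u^TR(\cdot)v=-v_\lambda u_3^Tb(\cdot)/2$ has nonzero gradient at $z$. Compactness finishes the proof. ∎

Suppose $c\le p$ and each continuous taste $a_i$ has opposite signs on the faces $z_i=\pm1$ of $\mathcal Z_0$. The Poincaré–Miranda theorem then gives a type with $a(z)=0$. The shares of that type are independent of $x$, so other functions of $x$ are irrelevant instruments too.

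## 4 Estimation

### 4.1 Standard approach

Call an estimator *type-by-type* if
$$\tilde\theta(z)=T\big(z,\ (s_m(z),X_m,W_m)_{m\le M}\big)$$
for a measurable function $T$. The oracle version of NAME has this form. It keeps this form under any choice of instruments, weighting matrix, or shrinkage based on the data for type $z$.

### 4.2 Proposed method

Assume $c\le p$. Otherwise (A3) implies the rank condition on $\mathcal Z_0$, by Lemma 4 below. Fix the loss exponent $q$ and define
$$\Lambda=\begin{cases}\log M,&q=\infty,\ \beta\le1,\ c<p,\\ \log\log M,&q=\infty,\ \beta=1,\ c=p,\\ 1,&\text{otherwise},\end{cases}\qquad h=\Big(\frac\Lambda M\Big)^{\frac1{2(\alpha+1-\bar\beta)}}.$$
For a bounded function $f$ on $\mathcal Z$, let
$$[f]_{z,t}=|f(z)|+\sup_{y\in\mathcal Z}\frac{|f(y)-f(z)|}{|y-z|\vee t}.$$
This measures the level of $f$ at $z$ and its slope at distances above $t$. The algorithm is as follows.

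1. Obtain measurable predictions $\hat s_m:\mathcal Z\to\mathcal S$ by any method. Form $\hat g(\vartheta,z)=M^{-1}\sum_mH(\vartheta,\hat s_m(z),X_m,W_m)$.
2. Let $\hat{\mathcal T}=\{\tau\in\mathcal T:\sup_{z\in\mathcal Z}[\hat g_\tau]_{z,h}\le h\}$ and pick $\check\theta\in\hat{\mathcal T}$. If the set is empty, return any element of $\mathcal T$.
3. Let $\hat\sigma(z)$ be the smallest singular value of $\partial_\vartheta\hat g(\check\theta(z),z)$.
4. Return a minimizer $\hat\theta$ of $\big\|z\mapsto[\hat g_\tau]_{z,\hat\sigma(z)\vee h}\big\|_q$ over $\tau\in\hat{\mathcal T}$.

The minimum exists by compactness. Steps 2 and 4 are convex problems when the moments are linear in the parameters. The weaker the instruments are for a type, the more weight the criterion places on comparisons with its close neighbors.

## 5 Rates of Convergence

Set $c/\infty=0$ and define
$$r_M=\begin{cases}M^{-1/2},&\beta+c/q>1,\\[2pt] M^{-1/2}(\log M)^{1/q},&\beta+c/q=1,\ q<\infty,\\[2pt] M^{-\frac{\alpha+c/q}{2(\alpha+1-\beta)}},&\beta+c/q<1,\ q<\infty,\\[2pt] (\Lambda/M)^{\frac{\alpha}{2(\alpha+1-\beta)}},&\beta\le1,\ q=\infty.\end{cases}$$

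**Theorem 1.** *Let $c\le p$. Suppose that, uniformly over $\mathcal P$,*
$$\eta:=\frac1M\sum_{m}\|\hat s_m-s_m\|_{\sup}=O_p(h^{\alpha+1}).\tag{2}$$
*Then $\|\hat\theta-\theta\|_q=O_p(r_M)$ uniformly over $\mathcal P$.*

Appendix A contains the proof. The predictions need not be smooth. Condition (2) holds if their expected uniform error decays polynomially in the number of consumers per market and that number is a sufficiently high power of $M$.

The key step is a deterministic inequality that replaces inversion of the Jacobian.

**Lemma 3.** *Let $R$ be any $\kappa$-transversal $l\times k$ matrix function with $\|R\|_{C^{\bar\alpha}}\le L'$ and smallest singular value $\sigma$. There are $C,t_0>0$, depending only on $\kappa,L',\alpha$ and the dimensions, such that*
$$|\Delta(z)|\le C\,[R\Delta]_{z,\sigma(z)\vee t}+C\,t^\alpha\|\Delta\|_{C^\alpha}\,\mathbb I\{\sigma(z)<t\}$$
*for all $\Delta\in C^\alpha(\mathcal Z;\mathbb R^k)$, $z\in\mathcal Z_0$, and $0<t\le t_0$.*

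Letting $t\to0$ shows that $\|\Delta\|_\infty$ is bounded by a multiple of the Lipschitz norm of $R\Delta$. Dividing by a transversal matrix therefore costs at most one derivative, however many of its singular values vanish at once.

## 6 Lower Bounds

### 6.1 Arbitrary estimators

**Theorem 2.** *Fix $\alpha>1$, $\beta>0$, $1\le c\le p$, and $1\le q\le\infty$, and use the moment function of Section 3.1. There are $\Theta,\mathcal S,L,\kappa,\omega$ and $\epsilon>0$ such that, for all large $M$,*
$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big(\|\tilde\theta-\theta\|_q\ge\epsilon\,r_M\big)\ge\epsilon .$$
*The infimum is over all estimators that observe the characteristics and the entire share functions. The bound holds over a subfamily in which $\xi$ is independent of $x$ and has a known distribution, which may depend on $M$.*

Appendix B contains the proof. Combining the two theorems gives the exact threshold.

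**Corollary 1.** *For this class, with observed shares, the minimax rate in $L^q$ is $r_M$. It equals $M^{-1/2}$ if and only if $\beta+(l-k+1)/q>1$.*

### 6.2 The oracle

**Theorem 3.** *The class in Theorem 2 and the constant $\epsilon$ can be chosen so that, for large $M$, every type-by-type estimator satisfies*
$$\sup_{P\in\mathcal P}P\big(\|\tilde\theta-\theta\|_q\ge\epsilon\,r_M^o\big)\ge\epsilon,\qquad r^o_M=\begin{cases}M^{-1/2},&q<c,\\ M^{-1/2}(\log M)^{1/q},&q=c,\\ M^{-c/(2q)},&q>c.\end{cases}$$
*In particular, no such estimator is consistent in $L^\infty$ uniformly over $\mathcal P$.*

Appendix C contains the proof. The bound does not depend on $\alpha$ or $\beta$. It exceeds $r_M$ by a power of $M$ whenever $q>c$.

**Remark 1.** The oracle can also be beaten at fixed types where the rank condition holds. Take a design in $\mathcal P$ from Section 3.1 with $c=1$, $\beta>1$, and $\xi_1=\xi_2=\zeta$, where $\operatorname{Var}\zeta(z)$ is bounded away from zero. By (1), the oracle's asymptotic variance for $\lambda(z)$ is $2\operatorname{Var}\zeta(z)/b(z)^2$. This is arbitrarily large near an indifferent type. Our estimator with $q=\infty$ has $\sqrt M\|\hat\theta-\theta\|_\infty=O_p(1)$.

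## 7 The Role of the Assumptions

The following two examples use the notation and the testing bound of Appendix B.

### 7.1 Accuracy of the predictions

For $q=\infty$ and $\beta\le\alpha$, the order in (2) cannot be relaxed if the researcher sees only characteristics and predictions. Take $\zeta=0$ and compare $\lambda=1/2$ with $\lambda=1/2+t^\alpha\psi(z/t)$ for small $t$. By (7), the shares differ by at most $Ct^{\alpha+1}$. The same predictions thus have that accuracy under both designs, while the coefficients differ by $t^\alpha$. Prediction errors of size $\eta$ can therefore force an estimation error of order $\eta^{\alpha/(\alpha+1)}$.

### 7.2 Transversality

An instrument that nearly vanishes can be worse than one that changes sign. Let $c=1$ and replace $b$ by $b(z)=z_1^2+\rho^2$, where $\rho^{\alpha+2}=M^{-1/2}$. The rank condition now holds at every type, but (A3) fails for any fixed $\kappa$ once $M$ is large. Take
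$$\lambda_w=\tfrac12+wM^{-1/2}/b,\quad w\in\{0,1\},\qquad \zeta=\sum_{x'}U_{x'}I_{x'}/b,$$
with independent $U_{x'}$ of density $\varphi$.

Both $\lambda_w$ are bounded in $C^\alpha$. Since $I_x/b$ is a smooth function of $b$, the shocks and shares are bounded in every $C^\beta$. Changing $w$ has the same effect on the data as shifting one $U_{x'}$ per market by $M^{-1/2}$. By (8), every estimator has, under one of the two designs, a uniform error of at least $M^{-\alpha/(2\alpha+4)}/2$ with probability bounded away from zero. No amount of smoothness in $\xi$ removes this loss.

## 8 Conclusion

When instruments fail transversally for some consumers, knowing the choice probabilities does not make type-by-type estimation rate optimal. Comparing neighboring types attains the optimal rate. In the root-$M$ threshold for $L^q$ loss, each additional moment is worth $1/q$ derivatives of unobserved quality.

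Our estimator uses the smoothness constants, and we have not derived its limiting distribution. Adaptive tuning, confidence bands, and the smallest number of consumers needed for these rates remain open.

## A Proof of Theorem 1

Constants depend only on $q$, the bounds on $H$, and the quantities defining $\mathcal P$. All $O_p$ statements are uniform over $\mathcal P$, in outer probability if necessary.

### A.1 The set of weakly identified types

Let $\mathcal Z_1=[-3/2,3/2]^p$.

**Lemma 4.** *For $R$ as in Lemma 3 there are $K\ge1$ and $t_0\in(0,1/4]$, depending only on $\kappa,L',\alpha$ and the dimensions, with the following properties.*

*(i) If $z\in\mathcal Z_1$, $|u|=1$, and $|R(z)^Tu|\le t_0$, there is $(z',u')$ with $R(z')^Tu'=0$ and*
$$|z'-z|+|u'-u|\le\min\{K|R(z)^Tu|,\ 1/4\}.$$
*The same holds with $R$ in place of $R^T$.*

*(ii) If $z\in\mathcal Z_0$ and $0<t\le t_0$, the ball $B(z,t)$ contains a ball of radius $t/K$ on which $\sigma\ge t/K$.*

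*(iii) If $c\le p$ and $0<t\le1$, the set $\{z\in\mathcal Z_0:\sigma(z)\le t\}$ is covered by at most $Kt^{c-p}$ balls of radius $t$. Its volume is thus $O(t^c)$. If $c>p$, then $\sigma>t_0$ on $\mathcal Z_0$.*

*Proof.* (i) We use the iteration of Graves (1950). Let $F(z,u)=R(z)^Tu$ on $\mathcal Z\times\mathbb R^l$, and let $w_0=(z,u)$. Then
$$DF(w_0)^Tv=\big(\nabla_z(u^TR(z)v),\ R(z)v\big).$$
If $t_0\le\kappa/2$, this has norm at least $\kappa|v|/3$. So $DF(w_0)$ has a right inverse $B$ of norm at most $3/\kappa$.

By Hölder continuity, $|DF-DF(w_0)|\le\kappa/6$ on a ball around $w_0$ of fixed radius $\rho_0\le1/8$. Inside that ball, each step $w_{n+1}=w_n-BF(w_n)$ at least halves $|F|$. The total distance traveled is at most $6|F(w_0)|/\kappa$, which is below $\rho_0$ for small $t_0$. The limit is the required zero. Definition 1 is symmetric in $R$ and $R^T$, so the same argument applies to $R$.

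(ii) Order the singular values as $\sigma_1\ge\dots\ge\sigma_k$. We construct points $z_j$ with
$$|z_j-z|\le jt/(2k),\qquad \sigma_j(z_j)\ge a_jt,$$
for constants $0<a_j\le1/(2k)$. Start with $z_0=z$ and $a_0=1/(2k)$, where the second requirement is vacuous.

Let $L_1$ bound the Lipschitz constant of $R$. Given $z_j$, put
$$\rho=\frac{a_jt}{1+L_1+8L_1^2/\kappa},\qquad a_{j+1}t=\frac{\kappa\rho}8 .$$
If $\sigma_{j+1}(z_j)\ge\kappa/4$, set $z_{j+1}=z_j$. Otherwise the $(j+1)$st singular vectors $u,v$ of $R(z_j)$ satisfy $|\nabla_z(u^TRv)|\ge\kappa/2$ at $z_j$. Move a distance $\rho$ along this gradient to obtain $z_{j+1}$. For small $t_0$, this raises $u^TRv$ by at least $\kappa\rho/4$.

Let $U,V$ contain the first $j+1$ left and right singular vectors of $R(z_j)$. For $y=(y',y'')\in\mathbb R^j\times\mathbb R$,
$$y^TU^TR(z_{j+1})Vy\ge(a_jt-L_1\rho)|y'|^2-2L_1\rho|y'||y''|+\frac{\kappa\rho}4|y''|^2\ge\frac{\kappa\rho}8|y|^2 .$$
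Hence $\sigma_{j+1}(z_{j+1})\ge a_{j+1}t$. After $k$ steps, $|z_k-z|\le t/2$ and $\sigma(z_k)\ge a_kt$. Since $\sigma$ is $L_1$-Lipschitz, a ball around $z_k$ has the required property.

(iii) Let $\Phi(z,v)=(R(z)v,(|v|^2-1)/2)$, and let $\mathcal N$ be its zero set in $\mathcal Z_1\times\mathbb R^k$. At $w=(z,v)\in\mathcal N$ we have $R(z)^Tu\perp v$ for every $u$. Therefore
$$|D\Phi(w)^T(u,\mu)|^2=|\nabla_z(u^TRv)|^2+|R^Tu|^2+\mu^2\ge\kappa^2|u|^2/2+\mu^2 .$$
So $D\Phi(w)$ is onto, its singular values are at least $\kappa/2$, and its kernel has dimension $p+k-l-1=p-c$. In particular, $\mathcal N$ is empty if $c>p$.

For $w',w''\in\mathcal N$ within a small fixed distance of $w$, we have $|D\Phi(w)(w'-w'')|\le\kappa|w'-w''|/4$. Projection onto the kernel thus shrinks their distance by a factor of at most two. A bounded number of such neighborhoods cover $\mathcal N$. Hence $O(t^{c-p})$ balls of radius $t$ cover $\mathcal N$.

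By (i), every $z\in\mathcal Z_0$ with $\sigma(z)\le t\le t_0$ is within $O(t)$ of the projection of $\mathcal N$ onto $\mathcal Z_1$. This proves both claims, the covering bound for $t>t_0$ being trivial. ∎

### A.2 Proof of Lemma 3

The quantity $[f]_{z,t}$ is nonincreasing in $t$. The definition and the triangle inequality also give
$$[f]_{z,t/K}\le K[f]_{z,t}\quad(K\ge1),\qquad [f]_{y,t}\le4[f]_{z,t}\quad(|y-z|\le t\le1).\tag{3}$$

Put $f=R\Delta$ and take $y\in\mathcal Z_1$ with $\sigma(y)>0$. Let $u,v$ be singular vectors of $R(y)$ with singular value $\sigma_i$, so that $u^Tf(y)=\sigma_iv^T\Delta(y)$. If $\sigma_i>t_0$, then $|v^T\Delta(y)|\le|f(y)|/t_0$.

Otherwise Lemma 4(i) gives $(y',u')$ within $K\sigma_i$ of $(y,u)$ such that $u'^TR(y')=0$ and $|u'|\le2$. Then $u'^Tf(y')=0$, whatever the value of $\Delta(y')$. Consequently,
$$\sigma_i|v^T\Delta(y)|=\big|(u-u')^Tf(y)+u'^T(f(y)-f(y'))\big|\le2K\sigma_i\,[f]_{y,\sigma(y)} .$$
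Summing over the $k$ singular directions gives
$$|\Delta(y)|\le C[f]_{y,\sigma(y)}.\tag{4}$$
This proves the lemma when $\sigma(z)\ge t$.

If $\sigma(z)<t$, let $B'\subset B(z,t)$ be the ball from Lemma 4(ii). By (3) and (4), $\sup_{B'}|\Delta|\le C[f]_{z,t}$. The Taylor polynomial $T$ of $\Delta$ at $z$, of degree $\lceil\alpha\rceil-1$, differs from $\Delta$ by at most $Ct^\alpha\|\Delta\|_{C^\alpha}$ on $B(z,t)$. Rescale $B'$ to the unit ball, so that $z$ is within distance $K$ of its center. Equivalence of norms on polynomials of fixed degree gives $|\Delta(z)|=|T(z)|\le C\sup_{B'}|T|$. The claim follows. ∎

### A.3 Sampling error

Let $\mathcal D=\{2^jh:j\ge0\}\cap(0,1]$. The definitions give
$$h^\alpha=\sqrt{\Lambda/M}\;h^{\bar\beta-1},\qquad r_M^q\asymp M^{-q/2}\sum_{t\in\mathcal D}t^{\,c-q(1-\bar\beta)}\quad(q<\infty).\tag{5}$$
For $q=\infty$ we have $r_M=h^\alpha$. In all cases $M^{-1/2}+h^{\alpha+c/q}\le Cr_M$.

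**Lemma 5.** *Let $e_\tau=\hat g_\tau-g_\tau$. Under the conditions of Theorem 1,*

*(a) $\ \|\partial_\vartheta\hat g-G\|_{\sup}+\sup_{\tau\in\mathcal T}\sup_{z\in\mathcal Z}[e_\tau]_{z,h}=o_p(h)$;*

*(b) $\ \sup_{\tau\in\mathcal T}\big\|z\mapsto[e_\tau]_{z,\sigma(z)\vee h}\big\|_q=O_p(r_M)$.*

*Proof.* We use two standard facts (van der Vaart and Wellner, 1996, Section 2.2).

- Suppose i.i.d. random functions on a subset of a fixed cube have Hölder norm at most $B$, for a fixed positive exponent. The supremum of their centered average then has sub-Gaussian norm at most $CBM^{-1/2}$, by Hoeffding's inequality and chaining.
- The maximum of $n$ variables with sub-Gaussian norm at most $B$ has sub-Gaussian norm at most $CB\sqrt{\log(1+n)}$.

Define
$$\nu(\vartheta,z)=\frac1M\sum_mH(\vartheta,s_m(z),X_m,W_m)-g(\vartheta,z),\qquad A=\|\nu\|_{\sup}+\|\partial_\vartheta\nu\|_{\sup},$$
$$\operatorname{osc}(z,t)=\sup\{|\nu(\vartheta,y)-\nu(\vartheta,y')|:\ \vartheta\in\Theta,\ y,y'\in\mathcal Z,\ |y-z|\vee|y'-z|\le t\}.$$
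The first fact gives $A=O_p(M^{-1/2})$. Apply it also to
$$(\vartheta,w)\mapsto H(\vartheta,s_m(z+tw),X_m,W_m)-H(\vartheta,s_m(z),X_m,W_m),\qquad |w|\le1,$$
whose $C^{\bar\beta}$ norm is at most $Ct^{\bar\beta}$. It follows that $\operatorname{osc}(z,t)$ has sub-Gaussian norm at most $CM^{-1/2}t^{\bar\beta}$.

The functions in $\mathcal T$ are uniformly Lipschitz. Replacing $s_m$ by $\hat s_m$ changes the sample moments and their $\vartheta$-derivatives by at most $C\eta$. Hence, for all $\tau\in\mathcal T$ and $d\ge h$,
$$[e_\tau]_{z,d}\le CA+C\eta\Big(1+\frac1d\Big)+2\max_{t\in\mathcal D,\ t\ge d}\frac{\operatorname{osc}(z,t)}t.\tag{6}$$
To obtain this, round $|y-z|\vee d$ up to an element of $\mathcal D$ when it is at most $1/2$, and use $A$ otherwise. An empty maximum is zero.

(a) For each $t\in\mathcal D$, cover $\mathcal Z$ by $O(t^{-p})$ balls $B(y,t)$. On such a ball, $\operatorname{osc}(z,t)\le\operatorname{osc}(y,2t)$. The total number of balls is polynomial in $M$, so
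$$\sup_{z\in\mathcal Z}\max_{t\in\mathcal D}\frac{\operatorname{osc}(z,t)}t=O_p\Big(\sqrt{\log M/M}\;h^{\bar\beta-1}\Big).$$
By (2), (5), and (6), the expression in (a) is $O_p(h^\alpha\sqrt{\log M})$. This is $o_p(h)$ because $\alpha>1$.

(b) Use (6) with $d=\sigma(z)\vee h$, which is bounded above. First let $q<\infty$. By Lemma 4(iii),
$$E\int_{\mathcal Z_0}\max_{t\in\mathcal D,\ t\ge\sigma(z)}\Big(\frac{\operatorname{osc}(z,t)}t\Big)^qdz\le CM^{-q/2}\sum_{t\in\mathcal D}t^{c}\,t^{q(\bar\beta-1)}\le Cr_M^q .$$
For the term involving $\eta$, note that $h^{\alpha+1}/d\le M^{-1/2}d^{\bar\beta-1}$. The $L^q$ norm of the right side is at most $Cr_M$, by the same dyadic sum.

Now let $q=\infty$. The first two terms of (6) are $O_p(h^\alpha)$. For the third there are three cases.

- If $\beta>1$, the first fact applies to $\partial_z\nu$. So $\operatorname{osc}(z,t)/t\le2\|\partial_z\nu\|_{\sup}=O_p(M^{-1/2})$.
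- If $\beta\le1$ and $c<p$, the display in (a) is $O_p(h^\alpha)$, since $\Lambda=\log M$.
- If $\beta\le1$ and $c=p$, at most $K$ balls of radius $t$ cover $\{\sigma\le t\}\cap\mathcal Z_0$. For $\beta<1$, summing over these balls and over $t\in\mathcal D$ gives $O_p(M^{-1/2}h^{\beta-1})$. For $\beta=1$, the maximum over $O(\log M)$ balls is $O_p(\sqrt{\log\log M/M})$.

Each bound is $O_p(r_M)$. ∎

### A.4 Completing the proof

With probability tending to one, the expression in Lemma 5(a) is at most $h$. We work on this event. Then $\theta\in\hat{\mathcal T}$, and every $\tau\in\hat{\mathcal T}$ has $\sup_z[g_\tau]_{z,h}\le2h$. By (A1), $\|\tau-\theta\|_{\sup}\le\omega(2h)\to0$.

For such $\tau$ there is an exact factorization
$$g_\tau=R_\tau\cdot(\tau-\theta),\qquad R_\tau(z)=\int_0^1G\big(\theta(z)+w(\tau(z)-\theta(z)),z\big)\,dw .$$
By (A2), $\|R_\tau\|_{C^{\bar\alpha}}\le C$ and $|R_\tau(z)-R(z)|\le C|\tau(z)-\theta(z)|$. Apply the interpolation inequality
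$$\|Df\|_{\sup}\le C\|f\|_{\sup}^{1-1/\bar\alpha}\|f\|_{C^{\bar\alpha}}^{1/\bar\alpha}$$
to $f=R_\tau-R$. It shows that, for large $M$, every $R_\tau$ with $\tau\in\hat{\mathcal T}$ is $\kappa/2$-transversal.

Lemma 3, applied to $R_\tau$ with $t=h$, now gives $\|\tau-\theta\|_\infty\le Ch$. This holds in particular for $\check\theta$ and $\hat\theta$. On $\mathcal Z_0$, both $\hat\sigma$ and the smallest singular value $\sigma^*$ of $R_{\hat\theta}$ are therefore within $Ch$ of $\sigma$. So $\sigma\vee h$, $\hat\sigma\vee h$, and $\sigma^*\vee h$ agree up to constant factors. By (3) they can be interchanged at constant cost.

Write $Q(f)=\|z\mapsto[f]_{z,\hat\sigma(z)\vee h}\|_q$. A second application of Lemma 3, together with Lemma 4(iii), yields
$$\|\hat\theta-\theta\|_q\le C\,Q(g_{\hat\theta})+Ch^{\alpha+c/q}.$$
Since $\hat\theta$ minimizes $Q(\hat g_\tau)$ and $\hat g_\theta=e_\theta$,
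$$Q(g_{\hat\theta})\le Q(\hat g_{\hat\theta})+Q(e_{\hat\theta})\le Q(e_\theta)+Q(e_{\hat\theta}).$$
The right side is $O_p(r_M)$ by Lemma 5(b). ∎

## B Proof of Theorem 2

**The designs.** In the model of Section 3.1, take
$$b(z)=(z_1,\dots,z_c),\qquad a=\lambda b,\qquad\gamma=-\lambda\log2,\qquad\xi_1=\xi_2=\zeta,$$
with $1/4\le\lambda\le3/4$. The within-nest shares are then known smooth functions of $(x,z)$. The remaining information is in
$$Y(z)=\lambda(z)I_x(z)+\zeta(z),\qquad I_x(z)=\log\frac{e^{x_1^Tb(z)}+e^{x_2^Tb(z)}}2,\qquad|I_x|\le\sqrt c\,|b|.\tag{7}$$

All these designs have the same smooth Jacobian $G=R$, which is transversal by Lemma 2. Also $g_\tau=R\cdot(\tau-\theta)$. So the inequality in (A1) holds with
$$\omega(t)=\sup\{\|\Delta\|_{\sup}:\ \|\Delta\|_{C^\alpha}\le2L,\ \|R\Delta\|_{\sup}\le t\}.$$
Here $\omega(0+)=0$ by the Arzelà–Ascoli theorem, because $R$ has full rank on a dense set. Thus a family of these designs lies in one fixed class $\mathcal P$ if $\lambda$ is bounded in $C^{\alpha\vee\beta}$ and $\zeta$ is bounded in $C^\beta$.

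**A testing bound.** Let $\varphi(u)=\cos^2(\pi u/2)\,\mathbb I\{|u|\le1\}$. This is a density with mean zero and $\int((\sqrt\varphi)')^2=\pi^2/4$. For $0\le\delta\le1/2$, its Hellinger affinity with a shift by $\delta$ is therefore at least $1-\pi^2\delta^2/8\ge e^{-2\delta^2}$.

The two error probabilities of any test sum to at least half the squared affinity. Hence, if two hypotheses differ by shifting each of $M$ independent draws from $\varphi$ by at most $\delta$, the average error probability is at least
$$\pi_\delta=\tfrac14\exp(-4M\delta^2).\tag{8}$$

**The perturbations.** For $t\le1/4$, consider open balls of radius $t$ whose centers have $b=(3t,0,\dots,0)$ and remaining coordinates in $(2t\mathbb Z)^{p-c}\cap[-1/2,1/2]^{p-c}$. Call them the balls of scale $t$. Their number is of order $t^{c-p}$, they lie in $\mathcal Z_0$, and $|b|\le4t$ on each. The balls with scales in $\mathcal D\cap(0,1/4]$ are pairwise disjoint.

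Select balls $B_i=B(z^i,t_i)$, $i=1,\dots,n$, as follows.

- If $\beta>1$, take one ball of scale $1/4$.
- If $\beta<1$ and $q=\infty$, take all balls of scale $h$.
- Otherwise take all balls with scales in $\mathcal D\cap(0,1/4]$.

Fix a smooth $\psi$ supported in $B(0,1/2)$ with $0\le\psi\le\psi(0)=1$. Put $\psi_i(z)=t_i^{\bar\beta-1}\psi((z-z^i)/t_i)$ and $\delta=\delta_0\sqrt{\Lambda/M}$, where $\delta_0\le1$ is a small constant. For $w\in\{0,1\}^n$ define
$$\lambda_w=\frac12+\delta\sum_iw_i\psi_i,\qquad\zeta=\sum_i\sum_{x'}U_{ix'}\,\psi_iI_{x'} .$$
Here $x'$ ranges over the $4^c$ values of $x$. The $U_{ix'}$ are independent with density $\varphi$, and independent of $x$. The law of $\zeta$ does not depend on $w$.

Since $t_i\ge h$, we have $\delta t_i^{\bar\beta-1}\le t_i^\alpha$. So $\lambda_w$ lies in $[1/2,3/4]$ and each $\delta\psi_i$ is bounded in $C^\alpha$. For $\beta\le1$, each $\psi_iI_{x'}$ has size $O(t_i^\beta)$ and Lipschitz constant $O(t_i^{\beta-1})$, so it is bounded in $C^\beta$. These bounds pass to the sums because the supports are disjoint. For $\beta>1$ there is a single fixed smooth bump. All the designs therefore belong to one class $\mathcal P$.

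**Reduction to testing.** By (7),
$$Y_m=\tfrac12I_{x_m}+\sum_{i,x'}V_{mix'}\,\psi_iI_{x'},\qquad V_{mix'}=U_{mix'}+\delta w_i\,\mathbb I\{x'=x_m\}.$$
Reveal all the $x_m$ and $V_{mix'}$, which determine the data, and draw $w$ uniformly. Given the $x_m$, there are $n$ independent testing problems, and $w_i$ shifts exactly $M$ draws by $\delta$. So any guess $\tilde w$ satisfies
$$P(\tilde w_i\ne w_i)\ge\pi_\delta\ \text{ for each }i,\qquad P(\tilde w=w)\le(1-\pi_\delta)^n .$$
Given an estimator $\tilde\lambda$, let $\tilde w_i$ select the closer of the two candidates in $L^q(B_i)$. A wrong guess implies an error of at least $\delta\|\psi_i\|_q/2$ on $B_i$.

**The case $q<\infty$.** Here $\pi_\delta$ is a constant, and (5) gives
$$\sum_i\delta^q\|\psi_i\|_q^q\asymp M^{-q/2}\sum_it_i^{\,p-q(1-\bar\beta)}\asymp r_M^q .$$
Let $F\in[0,1]$ be the fraction of this sum carried by wrong guesses. Then $EF\ge\pi_\delta$, so $P(F\ge\pi_\delta/2)\ge\pi_\delta/2$. On that event $\|\tilde\lambda-\lambda_w\|_q$ is at least a constant times $r_M$.

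**The case $q=\infty$.** Every selected ball has $\delta\|\psi_i\|_\infty=\delta_0h^\alpha=\delta_0r_M$, so one wrong guess suffices. If $\Lambda=1$, its probability is at least the constant $\pi_\delta$. If $\Lambda=\log M$, then $n$ grows as a power of $M$. If $\Lambda=\log\log M$, then $n\asymp\log M$. In the last two cases $n\pi_\delta=\frac n4e^{-4\delta_0^2\Lambda}\to\infty$ for small $\delta_0$, so some guess is wrong with probability tending to one.

The supremum over $\mathcal P$ is at least the average over $w$, which completes the proof. ∎

## C Proof of Theorem 3

Use the designs (7) with $\lambda$ and $\zeta$ constant in $z$. Let $\zeta$ have density $\varphi$, and draw $\lambda$ uniformly from $[1/4,3/4)$. These designs belong to $\mathcal P$, after enlarging $L$, $\Theta$, $\mathcal S$, and $\omega$ if necessary.

Fix $z$. A type-by-type estimator is a function of $(x_m,\ \lambda I_{x_m}(z)+\zeta_m)_{m\le M}$. Put
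$$n(z)=1\vee\big\lceil\sqrt{cM}\,|b(z)|\big\rceil,\qquad d(z)=\frac1{4n(z)}.$$
Split $[1/4,3/4)$ into $2n(z)$ intervals of length $d(z)$. Pair each $\lambda$ in an odd-numbered interval with $\lambda+d(z)$. Within a pair, each observation shifts by at most $d(z)\sqrt c\,|b(z)|\le M^{-1/2}/4$. Applying (8) conditionally on the $x_m$ gives
$$P\big(|\tilde\lambda(z)-\lambda|\ge d(z)/2\big)\ge\pi_0:=\tfrac14e^{-1/4}.$$

For $q<\infty$, let $F$ be the fraction of $\int_{\mathcal Z_0}d(z)^q\,dz$ carried by the types at which this event occurs. Then $EF\ge\pi_0$, so $P(F\ge\pi_0/2)\ge\pi_0/2$. On that event the $L^q$ error is at least a constant times $\|d\|_q$. Since $d\asymp\min\{1,M^{-1/2}/|b|\}$,
$$\|d\|_q^q\asymp\int_0^1\min\{1,M^{-1/2}/t\}^q\,t^{c-1}\,dt\asymp(r_M^o)^q .$$

For $q=\infty$, apply the same argument to Lebesgue measure on $\{z\in\mathcal Z_0:n(z)=1\}$, which has positive measure. The error is then at least $1/8$ with probability at least $\pi_0/2$. ∎
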